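\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Width versus Degree: Sharp Rates for Shallow Universal Polynomial Networks on Singular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow universal polynomial network (SUPN) is a linear combination of $N$ tanh units, each applied to a trainable polynomial of degree $M$. SUPNs were proposed as a way to exchange depth and width for degree, but their published convergence rates are those of polynomials and do not improve with $N$. We determine how width and degree trade against each other for functions of $D$ variables that are analytic apart from finitely many point singularities. Uniformly in $N\ge1$ and $M\ge2$, the worst-case best-approximation error lies between $e^{-C\Phi}$ and $Ce^{-c\Phi}$, where
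\[
\Phi=\min\bigl\{(NM^D)^{1/(D+1)},\ \sqrt{NM},\ N\log M\bigr\}.
\]
Inner weights are unrestricted, and outer weights may be as large as $\exp((NM)^\kappa)$ for any fixed $\kappa\ge2$. In particular, one hidden layer with quadratic pre-activations attains the exponential rate of $hp$ finite elements, on a class where polynomials converge only algebraically. Degree alone cannot do this. At fixed width the convergence is algebraic, even for $|x|$, and its order is proportional to the number of units. We also prove geometric convergence on the Runge function, uniformly in its bandwidth, and exponential convergence for jumps across algebraic surfaces.
\end{abstract}

\section{Introduction}

The functions met in scientific computing are often analytic except at a few places. Solutions of elliptic equations are singular at corners, electronic wave functions have cusps at nuclei, and responses of physical systems can have kinks and jumps. One such feature is enough to reduce the convergence of polynomial approximation from geometric to algebraic. Recovering fast convergence is a main reason to use a nonlinear ansatz.

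Several nonlinear or adaptive methods achieve this. Rational functions approximate $|x|$ at a root-exponential rate \citep{newman}. For point singularities in $D$ variables, $hp$ finite elements with $P$ unknowns have error $\exp(-cP^{1/(D+1)})$ \citep{gui,feischl}. Deep networks inherit such rates, in the $H^1$ norm, by emulating finite elements. \citet{marcati} obtain $\exp(-cP^{1/(2D+1)})$ with ReLU networks, allowing edge singularities as well, and \citet{os} reach the $hp$ exponent by combining ReLU and ReLU$^2$ layers. In both constructions the depth grows with the accuracy, as it does for the composite polynomials of \citet{yeon}. With one hidden layer, exponential rates are classical for analytic targets \citep{mhaskar} and for particular radial cusps approximated by Gaussians \citep{kutzelnigg,braess}. Algebraic rates for quadratic units are given by \citet{frischauf}.

\citet{supn} introduced shallow universal polynomial networks (SUPNs), in which each tanh unit acts on a trainable polynomial. Their premise is that degree can take the place of depth and width. They proved that a single unit matches the best polynomial approximation. They also observed numerically that wider SUPNs can beat polynomials on nonsmooth targets and that very narrow ones stagnate, and they noted that their theory does not establish an advantage over polynomials. This leaves the basic question about the architecture open: what accuracy is attainable with width $N$ and degree $M$?

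We answer this question for point singularities, up to constants in the exponent, for all widths and all degrees $M\ge2$ (Theorem~\ref{thm:main}). Informally, accuracy $e^{-L}$ is attainable exactly when
\begin{equation}\label{eq:three}
NM^D\gtrsim L^{D+1},\qquad NM\gtrsim L^2,\qquad N\log M\gtrsim L .
\end{equation}
The first condition counts parameters, and the second counts the parameters seen along a line through the singularity. The third is specific to polynomial pre-activations. The target has about $L$ relevant dyadic scales, and a unit of degree $M$ can vary appreciably on only about $\log M$ of them, however many coefficients it has. We prove this with a Remez inequality for logarithmic measure. To show that the limit is attained, we replace the denominator of a multiscale rational function by the exponential of a polynomial.

Section~\ref{sec:background} defines the networks and targets and recalls two classical theorems. Section~\ref{sec:upper} states the main result and constructs the networks, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:examples} treats cusps, the Runge function and interfaces. Section~\ref{sec:conclusion} discusses limitations. The appendices list the notation and prove one technical lemma.

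\section{Function approximation with singularities}\label{sec:background}

\subsection{Ansatz}

Let $\P_k$ denote the real polynomials of total degree at most $k$. For $1\le B\le\infty$, the SUPNs of width $N$, degree $M$ and outer weight at most $B$ form the set
\[
\F_{N,M}(B)=\Bigl\{\sum_{n=1}^N c_n\tanh p_n(x):\ p_n\in\P_M,\ \sum_{n=1}^N|c_n|\le B\Bigr\}.
\]
The coefficients of the $p_n$ are arbitrary, so the choice of polynomial basis plays no role. There are $P=N\bigl(\binom{M+D}{D}+1\bigr)\asymp NM^D$ parameters. Note that our $M$ is the degree, whereas \citet{supn} use this letter for the number of basis polynomials.

\subsection{Target functions}

Let $\Omega\subset[-1,1]^D$ be compact and let $S\subset\Omega$ be finite. We assume that $\Omega$ contains a truncated circular cone with nonempty interior and vertex at some point of $S$. For $D=1$ this means an interval. Fix $0<\delta\le1/4$ and $0\le\alpha<1$, and put
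\[
U=\bigcup_{x\in\Omega\setminus S}\{z\in\C^D:|z-x|<\delta\dist(x,S)\}.
\]

\begin{definition}[Weighted analytic class]
The class $\A$ consists of the functions $f:\Omega\to[-1,1]$ whose restriction to $\Omega\setminus S$ has a holomorphic extension to $U$ satisfying
\[
|f(z)|\le1,\qquad |f(z)-f(\xi)|\le|z-\xi|^\alpha\qquad(z\in U,\ \xi\in S).
\]
\end{definition}

This is a holomorphic form of the classes used for corner singularities of elliptic problems \citep{babuska}. Up to constant factors, it contains the cusps $|x-\xi|^\beta$ with $\beta\ge\alpha$. For $D=1$ and $\alpha=0$ it contains step functions.

Fix $1\le r\le\infty$ with $(\alpha,r)\ne(0,\infty)$. The best-approximation errors are
\[
\E_{N,M}(f;B)=\inf_{g\in\F_{N,M}(B)}\|f-g\|_{L^r(\Omega)},\qquad
\E_{N,M}(\A;B)=\sup_{f\in\A}\E_{N,M}(f;B).
\]
The positive constants $c,C$ may change from line to line. They may depend on $\Omega,S,\delta,\alpha,r$ and on the exponent $\kappa$ below, but not on $N$, $M$, the accuracy or $f\in\A$.

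\subsection{Classical results}

Write $\|q\|_*$ for the sum of the absolute values of the monomial coefficients of $q$. We use the standard bounds
\begin{equation}\label{eq:norms}
|q(z)|\le\|q\|_*\max\{1,|z|\}^k,\qquad \|q\|_*\le C_Y^k\sup_Y|q|\qquad(q\in\P_k,\ k\ge1),
\end{equation}
where $Y\subset\R^D$ is any fixed ball or cube. We also use that $|\tanh z|\le2$ when $|\operatorname{Im}z|\le1$.

\begin{theorem}[Bernstein--Walsh theorem of \citet{siciak}]\label{thm:bw}
Let $X\subset\R^D$ be a finite union of closed cubes and $V\subset\C^D$ an open neighborhood of $X$. There are $C>0$ and $\theta<1$ such that every bounded holomorphic $f$ on $V$ satisfies $\inf_{q\in\P_k}\sup_X|\operatorname{Re}f-q|\le C\theta^k\sup_V|f|$ for all $k$.
\end{theorem}

\begin{theorem}[\citet{warren,pollack}]\label{thm:warren}
A list of $s\ge1$ real polynomials of degree at most $k\ge1$ in $n$ variables takes at most $(8eks)^n$ sign vectors in $\{-1,0,1\}^s$.
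\end{theorem}

\section{Width and degree in SUPNs}\label{sec:upper}

\begin{theorem}[Width--degree law]\label{thm:main}
Fix $\kappa\ge2$ and let
\[
\Phi(N,M)=\min\bigl\{(NM^D)^{1/(D+1)},\ \sqrt{NM},\ N\log M\bigr\}.
\]
For all $N\ge1$ and $M\ge2$,
\begin{equation}\label{eq:main}
e^{-C\Phi(N,M)}\le\E_{N,M}\bigl(\A;\exp((NM)^\kappa)\bigr)\le Ce^{-c\Phi(N,M)}.
\end{equation}
With no restriction on any weight, $\E_{N,M}(\A;\infty)\ge\exp(-CMN^{1/(D+1)})$.
\end{theorem}

For $M\ge3$ there are three regimes:
\[
\Phi(N,M)=\begin{cases}
(NM^D)^{1/(D+1)}, & N\ge M,\\
\sqrt{NM}, & M/\log^2M\le N\le M,\\
N\log M, & N\le M/\log^2M.
\end{cases}
\]
The best rate for a budget of $P$ parameters is therefore the $hp$ rate $\exp(-cP^{1/(D+1)})$, and $M=2$ already attains it. For $D\ge2$ it is attained exactly when $M\lesssim N$, and for $D=1$ exactly when $M/\log^2M\lesssim N$. For each fixed $M$ the rate is sharp even with unrestricted weights.

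The rest of this section proves the upper bound. We first realize weighted polynomials $qe^p$ by SUPNs. We then split the target into dyadic scales, and finally merge many scales into one weighted polynomial.

\subsection{Realization of weighted polynomials}

The first lemma shows that width can make up for missing degree. It uses difference quotients in the weights, as in \citet{mhaskar}, and the exponential tail of tanh, as in \citet[Lemma 7.1]{osx}.

\begin{lemma}\label{lem:realize}
Let $p\in\P_M$, $q\in\P_k$ and $H\ge k+1$. Suppose that $\|q\|_*\le e^H$ and that $p\le H$ on $[-1,1]^D$. Put $m=\lceil M/D\rceil$ and $n=\lfloor k/m\rfloor$. There is a SUPN $g$ of degree $M$, width $2(n+1)^D$ and outer weight at most $e^{C(n+1)H}$ with $|qe^p-g|\le e^{-H}$ on $[-1,1]^D$.
\end{lemma}

\begin{proof}
Let $y_i=x_i^m$. Dividing each exponent by $m$ with remainder gives
\[
q=\sum_{\nu\in\{0,\dots,n\}^D}q_\nu y^\nu,\qquad \deg q_\nu\le D(m-1)\le M,\qquad\sum_\nu\|q_\nu\|_*=\|q\|_*.
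\]
Replace each $y_i$ by $(e^{hy_i}-1)/h$, which differs from it by at most $h\le1$. This changes $qe^p$ by at most $e^{2H}Dn2^{Dn}h$, which is below $e^{-H}/3$ for $h=e^{-C_1H}$ with $C_1$ large. After expanding, the new function is
\[
\sum_{\nu\in\{0,\dots,n\}^D}u_\nu e^{p_\nu},\qquad p_\nu=p+h\,\nu\cdot y\in\P_M,\quad u_\nu\in\P_M,\quad\|u_\nu\|_*\le e^{C(n+1)H}.
\]
Next replace $u_\nu e^{p_\nu}$ by $(e^{p_\nu+\eta u_\nu}-e^{p_\nu})/\eta$. If $\eta|u_\nu|\le1$, the error is at most $\eta u_\nu^2e^{p_\nu}$. Finally, replace each exponential using
\[
0\le e^w-\frac A2\Bigl(1+\tanh\frac{w-\log A}{2}\Bigr)=\frac{e^{2w}}{A+e^w}\le\frac{e^{2w}}A .
\]
The constants $A/2$ cancel in each difference, leaving two units for each $\nu$. Take $\eta=e^{-C_2(n+1)H}$ and then $A=e^{C_3(n+1)H}$, with $C_2$ and $C_3$ large. Each of the last two steps then costs at most $e^{-H}/3$, and the outer weight is $(n+1)^DA/\eta$.
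\end{proof}

\subsection{Multiscale expansion}

Let $\psi(s)=4s/(1+s)^2$. A \emph{cutoff of order $K$} is a continuous function $\chi:[0,\infty)\to[0,1]$ with
\[
|\chi(s)-\mathbf 1_{\{s<1\}}|\le\psi(s)^{K/2}.
\]
We use the Poisson and binomial cutoffs
\[
\chi^{\rm P}_K(s)=e^{-Ks}\sum_{0\le i<K}\frac{(Ks)^i}{i!},\qquad
\chi^{\rm B}_K(s)=(1+s)^{-K}\sum_{0\le i<K/2}\binom Ki s^i .
\]
For the first, the Chernoff bound gives the error $(se^{1-s})^K$. This is at most $\psi(s)^{K/2}$, because both $\sqrt s$ and $(1+s)/2$ are at most $e^{(s-1)/2}$. For the second, the relevant binomial tail is at most $2^Ks^{K/2}(1+s)^{-K}=\psi(s)^{K/2}$. Since $\psi(s)\le s^{-1/4}$ for $s\ge4$, every cutoff satisfies
\begin{equation}\label{eq:decay}
\chi(s)\le s^{-K/8}\quad(s\ge4),\qquad 1-\chi(s)\le(4/5)^K\quad(s\le1/4).
\end{equation}

\begin{lemma}\label{lem:expand}
There are positive integers $j_0,C_0$ with the following property. For $f\in\A$ and an integer $L>j_0$, there are polynomials $q_0,q_{\xi,j}$ of degree at most $C_0L$, bounded by $e^{CL^2}$ on $[-1,1]^D$, such that for every cutoff $\chi$ of order $K\ge C_0L$ the functions
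\[
F_{\xi,j}(x)=q_{\xi,j}(x)\,\chi(4^j|x-\xi|^2),\qquad F=q_0+\sum_{\xi\in S}\sum_{j=j_0}^LF_{\xi,j}
\]
satisfy:
\begin{enumerate}
\item[(a)] $|f-F|\le Ce^{-L}+2^{\alpha(1-L)}\mathbf 1_{\{\dist(x,S)\le2^{1-L}\}}$ on $\Omega$, and hence $\|f-F\|_{L^r(\Omega)}\le Ce^{-cL}$;
\item[(b)] $|F_{\xi,j}|\le e^{C_0L}$ on $\R^D$, and $|F_{\xi,j}|\le e^{-2L}$ where $|x-\xi|\ge2^{1-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $j_0$ so that the balls $|x-\xi|\le2^{2-j_0}$ are disjoint, and write $\chi_{\xi,j}=\chi(4^j|x-\xi|^2)$. The following functions sum to one, and we attach a subset of $\Omega$ to each:
\begin{align*}
\phi_0&=1-\textstyle\sum_\xi\chi_{\xi,j_0},&X_0&=\{\dist(x,S)\ge2^{-j_0-1}\},\\
\phi_{\xi,j}&=\chi_{\xi,j}-\chi_{\xi,j+1},&X_{\xi,j}&=\{2^{-j-2}\le|x-\xi|\le2^{1-j}\}\qquad(j_0\le j<L),\\
\phi_{\xi,L}&=\chi_{\xi,L},&X_{\xi,L}&=\{|x-\xi|\le2^{1-L}\}.
\end{align*}
Let $j<L$. In the variable $2^j(x-\xi)$, the set $X_{\xi,j}$ lies in $[-2,2]^D$, and $f$ is holomorphic and bounded by $1$ on its complex $\delta/4$-neighborhood. Take a fixed grid of cubes of diameter $\delta/8$ and form the union of those that meet this set. Only finitely many unions can occur. Theorem~\ref{thm:bw} therefore gives a polynomial $u_{\xi,j}$ of degree $k=\lceil CL\rceil$ that is within $e^{-2L}$ of $f$ on $X_{\xi,j}$ and is bounded by $2$ on one of the cubes. If $X_{\xi,j}$ is empty, take $u_{\xi,j}=0$. Choose $u_0$ on $X_0$ in the same way, and set $u_{\xi,L}=f(\xi)$ and $u_{\xi,j_0-1}=u_0$. By \eqref{eq:norms},
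\begin{equation}\label{eq:growth}
1+|u_{\xi,j}(x)|+|u_{\xi,j-1}(x)|\le\bigl(C\max\{1,4^j|x-\xi|^2\}\bigr)^k\qquad(x\in\R^D,\ j_0\le j\le L).
\end{equation}
Define $F=u_0\phi_0+\sum u_{\xi,j}\phi_{\xi,j}$. Summation by parts puts $F$ in the stated form, with $q_0=u_0$ and $q_{\xi,j}=u_{\xi,j}-u_{\xi,j-1}$.

If $C_0$ is large, the decay in \eqref{eq:decay} dominates the growth in \eqref{eq:growth}. This gives (b). It also shows that each of the $O(L)$ terms $(f-u)\phi$ in $f-F$ is at most $e^{-2L}$ in modulus outside its set $X$. Inside that set the term is at most $Ce^{-2L}$, except that on $X_{\xi,L}$ it is at most $2^{\alpha(1-L)}$. Summing proves (a).
\end{proof}

\subsection{Merging scales}

With Poisson cutoffs, each $F_{\xi,j}$ is a weighted polynomial with quadratic exponent, and each scale needs its own units. With binomial cutoffs, $J$ consecutive scales add up to one rational function. The next lemma trades its denominator for an exponential. It is essential that the degree of the exponent does not depend on the accuracy.

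\begin{lemma}[Denominator exchange]\label{lem:exchange}
There is an absolute constant $C_*$ such that, for all integers $K\ge J\ge1$, there are real univariate polynomials $\rho$ and $p$ with the following properties.
\begin{enumerate}
\item[(a)] $\deg\rho\le C_*JK$, $\deg p\le C_*4^J$, and $\prod_{i=1}^J(1+4^it)^K$ divides $\rho$.
\item[(b)] The function $w=\rho e^p$ satisfies $|w-1|\le e^{-K}$ on $[0,1]$ and $|w|\le2$ on $[0,\infty)$.
\item[(c)] For $t\ge0$, $|\rho(t)|\le(2+t)^{C_*JK}$ and $p(t)\le C_*J^2K$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:exchange}. It interpolates at geometrically spaced nodes, following \citet{newman}. For the general theory of polynomials with varying exponential weights, see \citet{saff}.

\begin{theorem}[Constructive SUPN]\label{thm:construct}
For $f\in\A$ and integers $L\ge1$, $M\ge2$, there is a SUPN $g$ of degree $M$, outer weight at most $e^{CL^3}$ and width at most
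\[
C\Bigl(1+\frac{L^{D+1}}{M^D}+\frac{L^2}{M}+\frac L{\log M}\Bigr)
\]
such that $\|f-g\|_{L^r(\Omega)}\le Ce^{-cL}$.
\end{theorem}

\begin{proof}
We may assume $L>j_0$. Put $K=(C_0+2)L$. Call $J\in\{1,\dots,L\}$ admissible if $J=1$ or $2C_*4^J\le M$. We claim that, for admissible $J$, the target is within $Ce^{-cL}$ of a sum of at most $CL/J$ terms $qe^p$ with
\begin{equation}\label{eq:terms}
\deg q\le CJL,\qquad\deg p\le M,\qquad\|q\|_*\le e^{CJL^2},\qquad p\le CJL^2 .
\end{equation}
For $J=1$, this is Lemma~\ref{lem:expand} with $\chi=\chi_K^{\rm P}$, together with \eqref{eq:norms}.

For $J\ge2$, use $\chi=\chi_K^{\rm B}$. For each $\xi$, split the indices $j$ into consecutive blocks $a<j\le a+J$, the last of which may be shorter. Fix a block, put $t=4^a|x-\xi|^2$, and let $G$ be the sum of its terms $F_{\xi,j}$. By Lemma~\ref{lem:exchange}(a), $q=G\rho(t)$ is a polynomial in $x$, so $Gw(t)=qe^{p(t)}$ is a single weighted polynomial. Parts (b) of Lemmas~\ref{lem:expand} and~\ref{lem:exchange} give
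\[
|F_{\xi,j}|\,|1-w(t)|\le\begin{cases}e^{C_0L-K}=e^{-2L},&t\le1,\\3e^{-2L},&t\ge1.\end{cases}
\]
Replacing every $G$ by $Gw$ thus costs at most $CLe^{-2L}$. On $[-1,1]^D$ we have $t\le C4^L$, so Lemma~\ref{lem:exchange}(a,c) and \eqref{eq:norms} give \eqref{eq:terms}. This proves the claim.

Apply Lemma~\ref{lem:realize} to each term, with $H=CJL^2$. The resulting SUPN has
\[
\text{width}\le C\frac LJ\Bigl(1+\frac{JL}M\Bigr)^D,\qquad
\log(\text{outer weight})\le C\Bigl(1+\frac{JL}M\Bigr)JL^2 .
\]
If $L>M$, take $J=1$, which gives width $CL^{D+1}/M^D$. If $L\le M$, take
\[
J=\max\bigl\{1,\lfloor c\min\{L,\ M/L,\ \log M\}\rfloor\bigr\}.
\]
For small $c$ this is admissible and $JL\le M$. The width is then at most $CL/J\le C(1+L^2/M+L/\log M)$. In both cases the outer weight is at most $e^{CL^3}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $L=\lfloor c_1\Phi\rfloor$ with $c_1$ small. If $L=0$, take $g=0$. Otherwise Theorem~\ref{thm:construct} gives width at most $C+N/2$ and outer weight at most $\exp((NM)^{3/2})$. This settles all $N\ge N_0$, for some constant $N_0$.

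For $N<N_0$ we have $\Phi\le N_0\log M$, so it suffices to reach error $CM^{-c}$ with one unit when $M$ is large. Use Lemma~\ref{lem:expand} with $L=\lfloor\frac14\log M\rfloor$ and $\chi=\chi^{\rm P}_{C_0L}$. On $\Omega$, all exponents in $F$ lie in $[-\sqrt M,0]$. Replacing each exponential by its Taylor polynomial of degree $\lfloor M/4\rfloor$ in the exponent changes $F$ by at most $e^{CL^2-M}$. The result is a polynomial $u\in\P_M$ with $|u|\le C$ on $\Omega$ and $\|f-u\|_{L^r}\le CM^{-c}$. As in \citet{supn}, the unit $M\tanh(u/M)$ is within $CM^{-2}$ of $u$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The sets $\F_{N,M}(B)$ are invariant under affine changes of variable. In this section we translate and dilate so that the cone $\Gamma\subset\Omega$ has vertex $0\in S$ and radius $1$. It suffices to bound the error in $L^1(\Gamma)$ from below.

Let $W$ be the union of the complex balls $|z-x|<|x|/4$ over $x\in\R^D\setminus\{0\}$. Then $U$ is a bounded subset of $W$. Writing $z\cdot z=\sum z_i^2$, we have on each of these balls
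\begin{equation}\label{eq:cone}
\operatorname{Re}(z\cdot z)\ge\tfrac7{16}|x|^2\ge\tfrac14|z|^2 .
\end{equation}
We use one test for membership in $\A$. Suppose $f$ is holomorphic on $W$ and real on $\R^D$, with $f(0)=0$ and $|f(z)|\le|z|^\beta$ for some $\beta\in(\alpha,1]$. Then $c_0f\in\A$ for a constant $c_0\in(0,1]$. Indeed, the condition at $0$ is immediate. The other points of $S$ are interior to $W$, where the Schwarz lemma gives a Lipschitz bound.

\subsection{Counting parameters}

The next theorem gives the first two conditions in \eqref{eq:three}. We count sign patterns as in \citet{bmm}, but with exponentially many thresholds at each sample point, which avoids the loss of a logarithm. The lattice substitution in part (b) is that of \citet{bw} and \citet{maiorov}.

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item[(a)] If $d\in\{1,D\}$ and $B=\exp((NM)^\kappa)$, then $\E_{N,M}(\A;B)\ge\exp(-C(NM^d)^{1/(d+1)})$.
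\item[(b)] $\E_{N,M}(\A;\infty)\ge\exp(-CMN^{1/(D+1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a separated family.} For an integer $\ell\ge1$ and a constant $\Theta\ge2$, consider
\[
f(x)=\sum_{j=0}^{\ell-1}\psi(|\Theta^jx|^2)^\ell\,q_j(\Theta^jx),\qquad q_j\in\P_\ell,\qquad\|\mathbf q\|=\max_j\|q_j\|_* .
\]
If $d=1<D$, allow only $q_j$ that are polynomials in $|x|^2$. In either case the tuples $\mathbf q=(q_j)$ form a space of dimension at least $c\ell^{d+1}$. By \eqref{eq:cone}, $|\psi(z\cdot z)|\le64\min\{|z|,|z|^{-1}\}^2$ on $W$, so
\begin{equation}\label{eq:bump}
|\psi(z\cdot z)^\ell q_j(z)|\le\bigl(64\min\{|z|,|z|^{-1}\}\bigr)^\ell\|\mathbf q\|\qquad(z\in W).
\end{equation}
Hence $|f(z)|\le\ell(64\Theta)^\ell\|\mathbf q\|\,|z|$ on $W$.

Choose $j$ with $\|q_j\|_*=\|\mathbf q\|$, and write $y=\Theta^jx$. Apply \eqref{eq:norms} on a fixed ball in the interior of $\Gamma\cap\{|y|\ge1/2\}$, and use $|\nabla q_j|\le\ell\|\mathbf q\|$ on $\Gamma$. This gives a cube of side $e^{-C\ell}$ in that set on which the $j$th term has modulus at least $C_1^{-\ell}\|\mathbf q\|$, with $C_1\ge1$ independent of $\Theta$. By \eqref{eq:bump}, the other terms contribute at most $4(128/\Theta)^\ell\|\mathbf q\|$ there. Fix $\Theta=1024C_1$. Then $|f|\ge\frac12C_1^{-\ell}\|\mathbf q\|$ on this cube.

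Take a maximal $e^{-\ell}$-separated subset of the unit ball of tuples, and scale it by $e^{-C\ell}$. By comparing volumes, we obtain a finite family $\mathcal T\subset\A$ with
\begin{equation}\label{eq:many}
\log|\mathcal T|\ge c\ell^{d+2}.
\end{equation}
For some $\eta=e^{-C\ell}$, any two members of $\mathcal T$ differ by at least $\eta$ on a cube of side $\eta$ in $\Gamma\cap\{|x|\ge\eta\}$.

\emph{Step 2: sampling.} If $d=D$, let $X=\Gamma\cap(x_0+\eta\Z^D)$ with $x_0$ uniform in $[0,\eta)^D$. Otherwise let $X=\{t\omega:t\in[\eta,1]\cap(t_0+\eta\Z)\}$, where $t_0$ is uniform in $[0,\eta)$ and $\omega$ is an independent uniform unit vector in $\Gamma$. In both cases $|X|\le C\eta^{-D}$, and any two members of $\mathcal T$ differ by at least $\eta$ at some point of $X$. In the second case this holds because they are radial. Moreover,
\[
\mathbb E\sum_{x\in X}|u(x)|\le C\eta^{-D}\|u\|_{L^1(\Gamma)} .
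\]
Suppose that every $f\in\mathcal T$ has a SUPN $g_f$ with $\|f-g_f\|_{L^1(\Gamma)}\le c\eta^{D+1}$, with $c$ small. By Markov's inequality and averaging over $f$, we can fix $X$ so that $|f-g_f|\le\eta/10$ on $X$ for at least half of $\mathcal T$. The set $X$ lies in a subspace of dimension $d$, on which a SUPN is described by $P_d\le CNM^d$ parameters.

\emph{Step 3: proof of (a).} Let $H=\log(10B/\eta)$. Define $\sigma(u)=\sign u$ for $|u|>H$. On $[-H,H]$, let $\sigma$ be a Chebyshev truncation of tanh of degree $O(H^2)$. Since tanh is bounded on $|\operatorname{Im}z|\le1$, we can arrange $|\sigma-\tanh|\le e^{-H}$ on $\R$. Replacing tanh by $\sigma$ turns $g_f$ into a function $\tilde g_f$ within $\eta/10$ of it. On the chosen half of $\mathcal T$, the vectors
\[
\bigl(\sign(\tilde g_f(x)-\theta)\bigr)_{x\in X,\ \theta\in\frac\eta2\Z\cap[-2,2]}
\]
are distinct, because any two of these functions differ by at least $3\eta/5$ at some point of $X$.

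The quantities $p_n(x)\pm H$, for $x\in X$, are affine in the parameters. Once their signs are fixed, each $\tilde g(x)$ is a polynomial of degree $O(H^2)$ in the parameters. Two applications of Theorem~\ref{thm:warren} give
\[
|\mathcal T|/2\le(CN|X|)^{P_d}\,(CH^2|X|/\eta)^{P_d}.
\]
If $\ell\ge(NM^d)^{1/(d+1)}$, then $\log N+\log H\le C\ell$, and \eqref{eq:many} yields $\ell^{d+2}\le CNM^d\ell$. This is false for $\ell=\lceil C_2(NM^d)^{1/(d+1)}\rceil$ with $C_2$ large. For that $\ell$, some $f\in\mathcal T$ has error at least $c\eta^{D+1}$.

\emph{Step 4: proof of (b).} Take $d=D$ and keep the activation tanh. Index the points of $X$ by their lattice coordinates $\nu$, with $0\le\nu_i\le3/\eta$, and write $2p_n=\sum_\gamma a_{n\gamma}\nu^\gamma$. At each point, $e^{2p_n}$ is a monomial of degree at most $e^{CM\ell}$ in the variables $e^{a_{n\gamma}}$. Thus $g(x)-\theta$ has the sign of $(g(x)-\theta)\prod_n(1+e^{2p_n(x)})$, a polynomial of degree at most $Ne^{CM\ell}$ in $P_D$ variables. Counting the same sign vectors gives $\ell^{D+2}\le CNM^D(M\ell+\log N)$. This is false for $\ell=\lceil C_2MN^{1/(D+1)}\rceil$ with $C_2$ large.
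\end{proof}

\subsection{Counting scales}

Counting parameters cannot give the third condition in \eqref{eq:three}, since a narrow network of high degree has parameters to spare. Instead we measure sets by $\mu(X)=\int_X\mathrm dx/|x|$. The next lemma says that a polynomial which is bounded on many scales is bounded on all smaller ones. Its proof adapts the compression argument of \citet{remez} to $\mu$.

\begin{lemma}[Logarithmic Remez inequality]\label{lem:remez}
Let $u$ be a univariate polynomial of degree at most $k\ge1$, and let $a>0$. Suppose $|u|\le1$ on a bounded measurable set $X\subset\{x\in\R:|x|\ge a\}$ with $\mu(X)\ge4\log(3k)$. Then $|u(z)|\le2$ for all complex $|z|\le a$.
\end{lemma}

\begin{proof}
After scaling, reflecting and taking a closure, we may assume that $a=1$ and that $X\subset[1,\infty)$ is compact with $\mu(X)\ge\log R$, where $R=9k^2$. Let $1=y_0<\dots<y_k=R$ be the extremal points of the Chebyshev polynomial $T_k$ transplanted to $[1,R]$. Choose $x_i\in X$ with $\mu(X\cap[1,x_i])=\log y_i$. Then $x_i\ge y_i$, and $x_j/x_i\ge y_j/y_i$ for $j>i$. For $|z|\le1$, Lagrange interpolation gives
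\[
|u(z)|\le\sum_i\prod_{j\ne i}\frac{1+1/x_j}{|1-x_i/x_j|}\le\sum_i\prod_{j\ne i}\frac{1+1/y_j}{|1-y_i/y_j|}=T_k\Bigl(\frac{R+3}{R-1}\Bigr).
\]
The equality is Lagrange's formula for the transplanted polynomial at $-1$, in which all terms have the same sign. Finally, $(R+3)/(R-1)\le1+1/(2k^2)\le\cosh(1/k)$, so the right side is at most $\cosh1<2$.
\end{proof}

\begin{theorem}\label{thm:scales}
Let $0<\beta<1$ and $I=[0,1]$, or let $\beta=1$ and $I=[-1,1]$. Let $B<\infty$ and $Q=2NM+\log B$. There is $C_\beta$, depending only on $\beta$, such that with $\varepsilon=Q^{-C_\beta N}$ every univariate $g\in\F_{N,M}(B)$ satisfies $\bigl||x|^\beta-g(x)\bigr|>\varepsilon$ on a subset of $I$ of Lebesgue measure greater than $\varepsilon$.
\end{theorem}

\begin{proof}
Put $R=Q^A$, $\varepsilon=R^{-40N}$ and $H=\lceil\log_2(B/\varepsilon)\rceil\le CAQ^2$. We take $A=A(\beta)$ so large that $H,NM\le R^{1/100}$ and that $R$ exceeds the constants needed below. Suppose the set $Z$ where the error exceeds $\varepsilon$ has measure at most $\varepsilon$.

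\emph{Step 1: choosing a range of scales.} For each unit define
\[
Y_n(t)=\{x\in I:|x|\ge t,\ |p_n(x)|\le H\},\qquad t_n=\inf\{t>0:\mu(Y_n(t))\le4\log(3M)\}.
\]
The set $Y=\bigcup_nY_n(t_n)$ has $\mu(Y)\le4N\log(3M)$. If $t_n>0$, then $\mu(Y_n(t_n))=4\log(3M)$, and Lemma~\ref{lem:remez} gives $|p_n(z)|\le2H$ for $|z|\le t_n$.

At least $N$ of the $2N$ intervals $[R^{-10i},R^{-10(i-1)})$, $1\le i\le2N$, contain no $t_n$. One of these, say $[a,aR^{10})$, satisfies
\[
\mu\bigl(Y\cap\{a\le|x|<aR^{10}\}\bigr)\le4\log(3M),\qquad a\ge R^{-20N}.
\]

\emph{Step 2: the network on that range.} If $t_n\ge aR^{10}$, the Schwarz lemma gives $|p_n(z)-p_n(0)|\le8H/R\le1$ for $|z|\le2aR^9$. Since $p_n(0)$ is real, the sum of these units is holomorphic and bounded by $2B$ on that disc. Its Taylor polynomial $h$ of degree $H$ has error at most $2B2^{-H}\le2\varepsilon$ for $|z|\le aR^9$.

All other units have $t_n<a$. For them, $|p_n(x)|>H$ whenever $x\in I\setminus Y$ and $|x|\ge a$. At such points their sum is within $2Be^{-2H}\le\varepsilon$ of the step function $s=\sum_{t_n<a}c_n\sign p_n$, which has at most $NM$ discontinuities. Therefore
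\begin{equation}\label{eq:window}
\bigl||x|^\beta-h(x)-s(x)\bigr|\le4\varepsilon\qquad(x\in I\setminus(Y\cup Z),\ a\le|x|\le aR^9).
\end{equation}

\emph{Step 3: removing the steps.} Let $\tau=a/R$. Call $x\in I$ with $2a\le|x|\le aR^8$ \emph{good} if neither $x$ nor $x+\tau$ lies in $Y\cup Z$ and $s$ is constant on $[x,x+\tau]$. The shift changes $1/|x|$ by at most a factor $2$. So the points in this range that are not good have $\mu$-measure at most
\[
3\bigl(4\log(3M)+\varepsilon/a\bigr)+NM\tau/a\le\tfrac12\log R .
\]
Each interval $\pm[aR^i,aR^{i+1}]\subset I$ with $1\le i\le7$ thus contains good points of $\mu$-measure at least $\frac12\log R$. Define
\[
u(x)=\frac{h(x+\tau)-h(x)}{\tau^\beta},\qquad \phi(x)=|x/\tau+1|^\beta-|x/\tau|^\beta\in[-1,1].
\]
At good points, \eqref{eq:window} gives $|u-\phi|\le8\varepsilon/\tau\le8R^{-19}$, and in particular $|u|\le2$.

\emph{Step 4: contradiction.} Since $\frac12\log R\ge4\log(3H)$, Lemma~\ref{lem:remez} applies to $u/2$ and the good points of $[aR^7,aR^8]$. Hence $|u(z)|\le4$ for $|z|\le aR^7$. By the Schwarz lemma, $|u(x)-u(0)|\le8R^{-3}$ for $|x|\le aR^4$. Any two good points in this range therefore satisfy
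\begin{equation}\label{eq:flat}
|\phi(x_1)-\phi(x_2)|\le17R^{-3}.
\end{equation}
Take a good $x_1\in[aR,aR^2]$. If $\beta=1$, take a good $x_2\in[-aR^2,-aR]$, so that $\phi(x_1)-\phi(x_2)=2$. If $\beta<1$, take a good $x_2\in[aR^3,aR^4]$. The mean value theorem then gives
\[
\phi(x_1)-\phi(x_2)\ge\tfrac\beta2R^{3\beta-3}-\beta R^{4\beta-4}\ge\tfrac\beta4R^{3\beta-3}.
\]
Both cases contradict \eqref{eq:flat} for large $R$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Theorem~\ref{thm:count} gives the unrestricted bound and the bounds corresponding to the first two terms of $\Phi$. If $N>M$, then $\sqrt{NM}\le2N\log M$ and nothing more is needed.

Let $N\le M$ and $\beta=(1+\alpha)/2$. The function $f=c_0|x|^\beta$ extends to $W$ as $c_0(z\cdot z)^{\beta/2}$, so it lies in $\A$. Given $g$, apply Theorem~\ref{thm:scales} to $g/c_0$ on each ray of $\Gamma$. Here $Q\le M^C$, so $\varepsilon\ge M^{-CN}$. Integration in polar coordinates gives
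\[
\|f-g\|_{L^1(\Gamma)}\ge c\,\varepsilon\int_0^\varepsilon t^{D-1}\,\mathrm dt\ge M^{-CN}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

We now consider three kinds of target from the experiments of \citet{supn}.

\subsection{Cusps at fixed width}

\begin{corollary}
Let $f(x)=|x|^\beta$ on $[-1,1]$ with $0<\beta\le1$, and let $1\le r\le\infty$ and $\kappa\ge2$. For $M\ge2$ and $N\le M/\log^2M$,
\[
M^{-CN}\le\E_{N,M}\bigl(f;\exp((NM)^\kappa)\bigr)\le CM^{-cN},
\]
with constants depending only on $\beta$, $r$ and $\kappa$.
\end{corollary}

\begin{proof}
A constant multiple of $f$ lies in $\A$, with $S=\{0\}$ and $\alpha=\beta/2$. The proof of the upper bound in Theorem~\ref{thm:main} applies equally to fixed multiples of members of $\A$. The lower bound follows from Theorem~\ref{thm:scales}.
\end{proof}

For comparison, the best uniform error of polynomials of degree $M$ is of order $M^{-\beta}$. So a bounded number of units achieves any prescribed algebraic order, but no bounded number achieves all orders.

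\begin{remark}[Depth]
The function $|x|$ is the uniform limit of $x\tanh(ax)$ as $a\to\infty$. A fixed number of tanh units approximates a product, or the identity, to any accuracy \citep{deryck}. A tanh network of fixed size with two hidden layers therefore approximates $|x|$ arbitrarily well. Theorem~\ref{thm:scales} bounds from below the cost of replacing this second layer by polynomial pre-activations.
\end{remark}

\subsection{Runge function}

\citet{supn} observed an algebraic order of convergence on $1/(1+(bx)^2)$ that appeared not to depend on $b$. The best approximation in fact converges geometrically, uniformly in $b$. This follows from the classical duplication formula for $\coth$.

\begin{theorem}
Let $p\in\P_M$ and $n\ge1$. There is $g\in\F_{n+1,M}(2n)$ with $|1/p-g|\le2n2^{-n}$ wherever $p\ge1$. In particular, $n+1$ quadratic units approximate $1/(1+(bx)^2)$ on $\R$ to this accuracy for every $b$.
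\end{theorem}

\begin{proof}
Let $G(a)=a/(e^{ap}-1)$. Then
\[
G(a)-G(2a)=\frac a{e^{ap}+1}=\frac a2\Bigl(1-\tanh\frac{ap}2\Bigr).
\]
Sum over $a=n2^{j-n}$ for $0\le j<n$, and use one further unit, a multiple of $\tanh 1$, for the constant term. This shows that $g=G(n2^{-n})-G(n)$ lies in $\F_{n+1,M}(2n)$. Where $p\ge1$ we have $0\le1/p-G(a)\le a/2$ and $0\le G(n)\le n/(e^n-1)\le\frac32n2^{-n}$.
\end{proof}

\subsection{Jumps across algebraic surfaces}

\begin{corollary}
Let $\phi_1,\dots,\phi_k\in\P_m$ be nonconstant. For each $s\in\{\pm1\}^k$, suppose that on the cell $\{x\in[-1,1]^D:s_i\phi_i(x)>0\text{ for all }i\}$ the function $f$ agrees with a function analytic near the closure of the cell. For $r<\infty$ there are constants, depending on $f$, the $\phi_i$ and $r$, such that
\[
\E_{N,2m}(f;\infty)\le C\exp(-cN^{1/(D+k)})\qquad\text{on }\Omega=[-1,1]^D.
\]
\end{corollary}

\begin{proof}
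Scale so that $|\phi_i|\le1$ on $\Omega$. Theorem~\ref{thm:bw} and \eqref{eq:norms} give $q_s\in\P_\ell$ that is within $Ce^{-c\ell}$ of $f$ on its cell and bounded by $C^\ell$ on $\Omega$. Let $F$ be the approximation of the Heaviside function on $[-1,1]$ from Lemma~\ref{lem:expand}, with the cutoff $\chi^{\rm P}_{C_0L}$. It is uniformly bounded, and its error is at most $Ce^{-L}$ for $|t|>2^{1-L}$. The polynomial sublevel sets $\{|\phi_i|\le2^{1-L}\}$ have measure at most $Ce^{-cL}$ in $\Omega$. Hence
\[
\Bigl\|f-\sum_sq_s\prod_{i=1}^kF(s_i\phi_i)\Bigr\|_{L^r}\le Ce^{-c\ell}+C^\ell e^{-cL}.
\]
Take $L$ to be a large multiple of $\ell$. The approximant is a sum of $O(L^k)$ terms $qe^p$ with $\deg q=O(L)$ and $\deg p\le2m$. Lemma~\ref{lem:realize} realizes it to any accuracy with $O(L^{D+k})$ units.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

On functions with point singularities, the accuracy of SUPNs is governed by the three conditions \eqref{eq:three}. While the degree is at most comparable to the width, only the parameter count matters, and one hidden layer attains the $hp$ rate. Once the degree is much larger than the width, it contributes only through its logarithm.

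The results have limitations. The constants in the two exponents of \eqref{eq:main} do not match. For unbounded degree, the matching lower bound assumes outer weights of size at most $\exp((NM)^\kappa)$, and we have not removed this assumption. In the first two regimes the lower bound is a worst case over $\A$, and we do not know whether $|x|^\beta$ attains it. Our errors are measured in $L^r$, while applications to differential equations call for Sobolev norms. Finally, Lemma~\ref{lem:realize} uses large weights that nearly cancel. Whether well-conditioned networks attain the same rates, and whether training finds them, is not addressed here.

\appendix

\section{Symbols and notation}

\begin{center}
\begin{tabular}{ll|ll}
\hline
$D$ & Number of variables & $\A$ & Weighted analytic class\\
$N$, $M$ & Width and total degree & $S$ & Singular points\\
$B$ & Bound on $\sum|c_n|$ & $L$ & Number of dyadic scales\\
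$\F_{N,M}(B)$ & Set of SUPNs & $J$ & Scales merged into one term\\
$\E_{N,M}$ & Best-approximation error & $K$ & Order of a cutoff\\
$\|q\|_*$ & Sum of absolute coefficients & $\mu$ & Measure $\mathrm dx/|x|$\\
\hline
\end{tabular}
\end{center}

\section{Proof of the denominator exchange lemma}\label{app:exchange}

We prove Lemma~\ref{lem:exchange}. All constants here are absolute. We first match the denominator by the exponential of a polynomial up to a bounded factor, which needs only low degree. We then correct that factor to high accuracy by rational interpolation.

\paragraph{Change of variable.} Put
\[
\tau=\tfrac12 4^{-J},\qquad z=1-\frac{t+\tau}5,\qquad z_i=\Bigl(1+\frac{4^{-i}-\tau}5\Bigr)^{-1}\quad(1\le i\le J).
\]
Then $1/2<z_i<1$, $1-z_i\asymp4^{-i}$ and $1-z_iz=z_i(t+4^{-i})/5$. Define
\[
v(z)=\prod_{i=1}^J(1-z_iz),\qquad b_i(z)=\frac{z-z_i}{1-z_iz},\qquad b=\prod_{i=1}^Jb_i .
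\]
Thus $v$ is a positive multiple of $\prod_i(1+4^it)$, and
\begin{equation}\label{eq:v}
e^{-CJ^2}\le v\le(1+t)^J\qquad(t\ge0).
\end{equation}
For $0\le t\le4$ we have $0<z<1$, and $1-z$ is comparable to $1-z_i$ for some $i$. For that $i$,
\[
1-b_i(z)^2=\frac{(1-z^2)(1-z_i^2)}{(1-z_iz)^2}\ge\frac{(1-z)(1-z_i)}{((1-z)+(1-z_i))^2}\ge c .
\]
The other factors have modulus at most $1$. So there is $\gamma>0$ with
\begin{equation}\label{eq:b}
|b(z)|\le e^{-2\gamma}\qquad(0\le t\le4).
\end{equation}
Also $b_i(z)=-z_i^{-1}\bigl(1-(1-z_i^2)/(1-z_iz)\bigr)$. On the half-plane $\operatorname{Re}z\le1/2$ this gives $|b_i|\le1+C4^{-i}$, and hence $|b|\le C$.

\paragraph{The exponent.} For odd $m$, let
\[
T(z)=\sum_{i=1}^J\sum_{l=1}^m\frac{(z_iz)^l}l,\qquad\Pi=ve^T .
\]
On $|z|\le1$, the remainder of the logarithmic series gives $|\log\Pi|\le\sum_i1/(m(1-z_i))\le C4^J/m$. Fix an odd $m\le C4^J$ for which this is at most $\gamma/2$. For real $u<1$, the function $\log(1-u)+\sum_{l=1}^mu^l/l$ has derivative $-u^m/(1-u)$. Since $m$ is odd, its maximum is $0$, attained at $u=0$. Therefore
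\begin{equation}\label{eq:pi}
0<\Pi\le1\qquad\text{for all }t\ge0 .
\end{equation}

\paragraph{The correction.} For an integer $n\ge K$, define the Hermite interpolant
\[
R(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\Pi(\zeta)^{-2n}\Bigl(1-\frac{b(z)^n}{b(\zeta)^n}\Bigr)\frac{\mathrm d\zeta}{\zeta-z}.
\]
After multiplication by $v(z)^n$, the bracket is a polynomial in $z$ of degree at most $nJ$ that vanishes at $z=\zeta$. So $v^nR$ is a polynomial of degree less than $nJ$, and it is real by symmetry.

On the unit circle, $|b|=1$ and $|\Pi|^{-2n}\le e^{\gamma n}$. Cauchy's formula, \eqref{eq:b} and \eqref{eq:pi} give
\[
|1-\Pi^{2n}R|\le\frac{|b(z)|^ne^{\gamma n}}{1-z}\le10\cdot4^Je^{-\gamma n}\qquad(0\le t\le4).
\]
Since $J\le K$, we can fix $n\le CK$ so that the right side is at most $e^{-K}/2$. In particular $|R|\le2e^{\gamma n}$ for $0\le t\le4$.

For $t\ge4$ we have $z\le1/5$, and we claim that the integrand defining $R$ is at most $e^{Cn}$ in modulus. If $|\zeta-z|\ge1/8$, this follows from $|b(z)|\le C$. Otherwise apply the maximum principle in $z$ on the disc of radius $1/4$ about $z$. That disc lies in the half-plane where $|b|\le C$, and its boundary is at distance at least $1/8$ from $\zeta$. Thus $|R|\le e^{Cn}$ for all $t\ge0$.

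\paragraph{Conclusion.} Let $w(t)=\chi^{\rm P}_{n'}(t/2)\,\Pi^{2n}R$. The cutoff is within $(8/9)^{n'/2}$ of $1$ for $t\le1$, and within the same amount of $0$ for $t\ge4$. Taking $n'$ to be a large constant multiple of $n$ proves (b). Moreover, $w=\rho e^p$ with
\[
\rho=v^n\cdot(v^nR)\cdot\sum_{l<n'}\frac{(n't/2)^l}{l!},\qquad p=2nT-\frac{n't}2 .
\]
Here $v^K$ divides $\rho$, $\deg\rho\le2nJ+n'$ and $\deg p\le m$, which proves (a). Finally, \eqref{eq:v} and the bound on $R$ give $|\rho|\le(2+t)^{CJK}$. By \eqref{eq:pi} and \eqref{eq:v}, $p\le-2n\log v\le CJ^2K$. This proves (c). \qed

\end{document}
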